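# A conservation law for outlier tolerance in ultra-imbalanced classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fraud and intrusion data are both extremely imbalanced and contaminated, and one loss function is expected to cope with both. In the ultra-imbalanced classification (UIC) framework of Jin et al., the minority prior $\pi$ tends to zero, and a loss resists imbalance if its $f$-function decays slowly. We ask how robust a resistant loss can be. Suppose a linear classifier tolerates fractions $e^{-c_+r}$ of minority outliers and $e^{-c_-r}$ of majority outliers at every large distance $r$, measured in log-likelihood-ratio units. We prove that $c_++c_-\ge1$ for every monotone loss more resistant than the square loss, convex or not, and whatever its link. If the statistical information decays like $\pi^\alpha$, then $c_-\ge\alpha$ and $c_+\ge1-\alpha$. The alpha losses trace this whole frontier, and the Tunable Boosting Loss does not improve on them. When both classes are contaminated at the same rate, the exponential loss is optimal, with half the exponent of cross entropy. We also determine the exact frontier for losses with a given decay rate that are tuned to a known outlier distance.

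## 1 Introduction

### 1.1 Motivations and contributions

In financial risk management, positive cases are rare and some records lie far from the rest of their class. Jin et al. [2024] study the first difficulty at the population level. They compare losses by the decay of statistical information [DeGroot, 1962] and its $f$-function as $\pi\to0$. The alpha loss [Sypherd et al., 2022] with $\alpha<1$ does well in this comparison, but it penalizes badly fitted points heavily. They therefore multiply it by a damping factor, which gives the Tunable Boosting Loss (TBL).

Damping is one of many possible repairs. One could also use a nonconvex loss or replace the logit by another link. This raises a question: **among all losses with a given resistance to imbalance, which tolerates the most outliers?**

The answer has the form of a conservation law. Our contributions are as follows.

- We show that the tolerance exponents of the two classes sum to at least one for every resistant loss. We assume no convexity, smoothness or tail regularity. The law holds for bounded and for Gaussian features, and has a counterpart for AUC.
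- We give the decay exponent $\alpha$ an operational meaning: it is the share of this sum borne by the majority class. The alpha loss attains the bound, and TBL has the same exponents.
- We show that a change of link does help when the outlier distance is known. For each $\alpha$ we find the exact achievable region, and attain it with a convex loss.

### 1.2 Related literature

**Infinite imbalance:** Owen [2007] and Bach et al. [2006] derived limits of linear classifiers under extreme imbalance or cost asymmetry. Closest to our work, Glasserman and Li [2021] treat convex losses with the logit link and regular tails. Their limiting equations tilt the two classes exponentially, so the exponents in Theorem 4 can be anticipated from their result. Their notion of robustness concerns least favorable alternatives rather than contamination. Our main contribution is the converse, over all resistant losses and links. Sei [2013] showed that binomial likelihoods with general links converge to $q$-exponential families. The links in Section 2.5 belong to this family.

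**Robust losses at a fixed prior:** Outliers can shrink the logistic regression slope to zero [Croux et al., 2002], and label noise defeats convex potentials [Long and Servedio, 2010]. Remedies include bounded losses [Bianco and Yohai, 1996], losses of minimal gross error sensitivity [Kanamori et al., 2007], and heavy-tailed links or power divergences [Hayashi and Eguchi, 2025]. These analyses hold the prior fixed. Our bounds show, for example, that no choice of link makes the log loss robust as $\pi\to0$.

**Robust density ratio estimation:** Trimming [Liu et al., 2017] and weights on the features [Nagumo and Fujisawa, 2024] go beyond a fixed loss of the score and the label. Our bounds do not apply to them.

## 2 Ultra-imbalance and outlier tolerance

### 2.1 The contaminated UIC formulation

Let $P$ and $Q$ be the minority and majority distributions on $\mathbb R^d$. Put $t=\log\frac{\pi}{1-\pi}$, so that UIC is the limit $t\to-\infty$. We assume $dP/dQ=e^{\lambda}$ with $\lambda$ affine and nonconstant, so a linear classifier is appropriate for the clean data. We consider two kinds of task, each with a compact set $K$ on which predictions are assessed.

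- In a **bounded task**, $K$ is the support of $Q$ and affinely spans $\mathbb R^d$.
- In a **Gaussian task**, $P$ and $Q$ are normal with a common nonsingular covariance, and $K$ is a closed ball centered midway between the means.

Let $u_0<0<u_1$ be the minimum and maximum of $\lambda$ on $K$, attained at $x_0$ and $x_1$. Let $\Lambda=u_1-u_0$. Outliers lie within $R$ diameters of $K$, that is, in
$$K_R=K+R\operatorname{conv}(K-K).$$
The extreme values of $\lambda$ on $K_R$ are $u_0-\Lambda R$ and $u_1+\Lambda R$. Thus $\Lambda R$ is the outlier distance in log-likelihood-ratio units.

**Definition 1.** A *loss* is a pair of continuous functions $\ell_\pm:\mathbb R\to[0,\infty]$ of the score, with the minority loss $\ell_+$ nonincreasing and the majority loss $\ell_-$ nondecreasing. For all sufficiently negative $v$, we require that $e^v\ell_++\ell_-$ has a unique minimizer $\psi(v)$, and that the *link* $\psi$ is strictly increasing.

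This is a version, for small odds, of the strictly proper composite losses of Reid and Williamson [2010]. Write
$$A=\ell_+\circ\psi,\qquad B=\ell_-\circ\psi,\qquad H(v)=\inf_s\{e^v\ell_+(s)+\ell_-(s)\}.$$
The statistical information of the task is $(1-\pi)I(t)$, where
$$I(t)=H(t)-E_QH(t+\lambda).$$

**Definition 2.** A loss is *resistant* if $A(v)\to\infty$ as $v\to-\infty$. It has *index* $\alpha$ on a task if $I(t+u)/I(t)\to e^{\alpha u}$ for every $u$ as $t\to-\infty$.

Index $\alpha$ means that the information decays like $\pi^\alpha$, up to a slowly varying factor. Resistance is a weak requirement. If the pointwise Bayes risk is continuous at zero, it is equivalent to $f^\pi(0)/\pi\to\infty$, where $f^\pi$ is the $f$-function of Jin et al. In other words, $f^\pi(0)$ decays more slowly than it does for the square loss.

Cross entropy and the focal, poly and vector scaling losses are resistant, with index $1$ on bounded tasks. The alpha loss and TBL are resistant with index $\alpha$. Appendix A verifies these statements.

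We contaminate the two classes by adding measures $\nu_+$ and $\nu_-$. The learner minimizes
$$e^t\int\ell_+(s(x))\,d(P+\nu_+)+\int\ell_-(s(x))\,d(Q+\nu_-)\tag{1}$$
over affine scores $s$. The mass of $\nu_\pm$ is the amount of contamination relative to its own class.

**Definition 3.** A score $s$ is *$\delta$-accurate* at $t$ if it predicts the clean log-odds to within $\delta$:
$$\psi(t+\lambda-\delta)\le s\le\psi(t+\lambda+\delta)\quad\text{on }K.$$
A loss *withstands* $(R,\varepsilon_+,\varepsilon_-)$ at accuracy $\delta$ if the following holds for all $\nu_\pm$ on $K_R$ of mass at most $\varepsilon_\pm$: for all sufficiently negative $t$, (1) has a minimizer and every minimizer is $\delta$-accurate.

A pair $(c_+,c_-)\in[0,\infty)^2$ is *achievable* if, for every $\delta>0$ and all sufficiently large $R$, the loss withstands $(R,e^{-c_+\Lambda R},e^{-c_-\Lambda R})$ at accuracy $\delta$.

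Smaller exponents mean greater robustness.

### 2.2 A motivating case: the alpha loss and TBL

For $\alpha\in(0,1)$ and $p=1/(1+e^{-s})$, TBL is
$$\ell_+(s)=\frac{\alpha}{1-\alpha}\left(p^{1-1/\alpha}-1\right)e^{C(p-1)},\qquad \ell_-(s)=\ell_+(-s).$$
Setting $C=0$ gives the alpha loss. We take $0\le C\le e$, which ensures monotonicity and covers the tuning range of Jin et al.

**Theorem 4.**

(i) **Alpha loss and TBL.** On any bounded or Gaussian task, $(c_+,c_-)$ is achievable if $c_+>1-\alpha$ and $c_->\alpha$. It is not achievable if $c_+<1-\alpha$ or $c_-<\alpha$.

(ii) **Cross entropy.** The same holds with $\alpha=1$.

(iii) **Squared hinge.** Let $\ell_+(s)=\max(1-s,0)^2$ and $\ell_-(s)=\max(s,0)^2$, and let the task have one binary feature. For each $\delta$ there is $c>0$ such that this loss withstands $(R,c/R,c/R^2)$ at accuracy $\delta$ for all $R\ge1$.

The damping parameter $C$ does not appear in (i). In the UIC limit it only shifts the intercept, although it can matter at a fixed prior.

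The squared hinge has the Bayes risk of the square loss and is not resistant. Its tolerance is polynomial in $R$. Exponential sensitivity is therefore not forced by imbalance alone, and one might hope to combine the link of (iii) with the resistance of (i). The next result rules this out.

### 2.3 A law for all resistant losses

**Theorem 5.** Consider any resistant loss on any bounded task.

(i) If the loss withstands $(R,\varepsilon_+,\varepsilon_-)$ at accuracy $\delta\le\Lambda/3$, and $R\ge52$, then
$$\varepsilon_+\varepsilon_-\le4e^{5\Lambda}e^{-(\Lambda-2\delta)R/8}.$$

(ii) Every achievable pair satisfies
$$c_++c_-\ge1.$$

(iii) If the loss has index $\alpha$, every achievable pair satisfies $c_-\ge\alpha$ and $c_+\ge1-\alpha$.

The bound in (i) does not depend on the loss, so it also covers losses designed with knowledge of $R$. Parts (ii) and (iii) are sharp by Theorem 4. In particular, the closure of the set of pairs achievable by some resistant loss is exactly $\{c_\pm\ge0:\ c_++c_-\ge1\}$.

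Suppose both classes are contaminated at the same rate. The best possible tolerance is then $e^{-\Lambda R/2}$, up to subexponential factors, and the exponential loss ($\alpha=1/2$) attains it. Cross entropy tolerates only $e^{-\Lambda R}$. This reverses their usual ranking. Under UIC a majority outlier has a negative score, where cross entropy is still exponential. It never reaches the linear part of the loss.

The proof compares two priors whose log-odds differ by $L$. Suppose a majority outlier at the smaller prior reaches the scores used at the larger prior, and a minority outlier at the larger prior reaches those used at the smaller. Each outlier's cost must be covered by the statistical information at its own prior. When the two inequalities are multiplied, the information cancels and leaves $\varepsilon_+\varepsilon_-\lesssim e^{-L}$. The main work is to find such a pair of priors, with $L$ close to $\Lambda R$, for an arbitrary link.

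The obstruction also affects ranking. Fix $\delta\in(0,\Lambda/3]$ and take a task on four affinely independent points of $\mathbb R^3$, where $\lambda$ takes the values $u_0$, $u_0+\delta$, $u_1-\delta$ and $u_1$. Without outliers, every loss attains the optimal AUC on this task for small $\pi$.

**Corollary 6.** There is $\Delta>0$, depending only on this task, with the following property. Let the loss be resistant and let $c_++c_-<1-2\delta/\Lambda$. For arbitrarily large $R$, there are a one-point contamination of one class, located in $K_R$ and of mass $e^{-c_\pm\Lambda R}$, and arbitrarily small priors at which every minimizer of (1) has clean AUC at least $\Delta$ below the optimum.

### 2.4 Gaussian predictors

Jin et al. carry out their influence analysis on Gaussian tasks. There, the separate bounds for the two classes hold with no regularity assumption on the decay rate.

**Theorem 7.** For any resistant loss, define
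$$\alpha=1-\limsup_{v\to-\infty}\frac{\log A(v)}{|v|}.$$
Then $\alpha\in[0,1]$. On any Gaussian task, every achievable pair satisfies $c_-\ge\alpha$ and $c_+\ge1-\alpha$.

### 2.5 Robustness improvements through the link

So far one loss has had to serve all large radii. If $R$ is known, the loss may depend on it. We say that a family $(\ell^R)$ *achieves* $(c_+,c_-)$ if the condition in Definition 3 holds with $\ell^R$ used at radius $R$.

Let $g(\kappa)=\log(1+\kappa)/\kappa$, with $g(0)=1$. Define
$$\ell_+(s)=\frac{(1+\xi s)^{-(1-\alpha)/\xi}}{1-\alpha},\qquad \ell_-(s)=\frac{(1+\xi s)^{\alpha/\xi}}{\alpha},\qquad \xi=\frac{\kappa}{\Lambda R}.\tag{2}$$
Where $1+\xi s\le0$, each function keeps its boundary value, $0$ or $\infty$. At $\xi=0$ we take the exponential limit. The link $\psi(v)=(e^{\xi v}-1)/\xi$ is the transform of Box and Cox [1964] applied to the odds. The loss is convex when $|\xi|\le\min(\alpha,1-\alpha)$. Its $f$-function under UIC is a constant multiple of that of the alpha loss.

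**Theorem 8.** Fix a bounded task and $\alpha\in(0,1)$. If a family of resistant losses of index $\alpha$ achieves $(c_+,c_-)$, then for some $\kappa\in(-1,1)$,
$$c_-\ge\alpha\,g(\kappa),\qquad c_+\ge(1-\alpha)\,g(-\kappa).\tag{3}$$
Conversely, if both inequalities are strict, the family (2) achieves $(c_+,c_-)$.

Over these families, the infimum of $c_++c_-$ is $\log2$, approached as $\alpha\to1$ and then $\kappa\to1$. Knowing the radius thus improves the best product $\varepsilon_+\varepsilon_-$ from $e^{-\Lambda R}$ to $2^{-\Lambda R}$ on the exponential scale.

On the other hand, $1/g(\kappa)\le1+\kappa/2$, so (3) gives
$$1\le \frac{c_-}{g(\kappa)}+\frac{c_+}{g(-\kappa)}\le2\max(c_+,c_-).$$
At equal contamination rates, the exponential loss remains optimal among these families.

**Remark 1.** Logit adjustment is absorbed by the intercept. A minority weight $\omega(\pi)$ replaces $t$ by $t+\log\omega(\pi)$. Our results therefore cover continuous weights with $\pi\omega(\pi)\to0$, such as inverse square-root frequency. Full rebalancing keeps $t$ bounded and is outside their scope.

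## 3 Numerical comparison

Table 1 evaluates the exponents at equal contamination rates. These are values of the formulas above, not training results. For $\alpha\ne1/2$, the best $\kappa$ equalizes the two bounds in (3), so it is the nonzero root of $(1+\kappa)^\alpha(1-\kappa)^{1-\alpha}=1$.

| Index $\alpha$ | Alpha loss and TBL | Tuned loss (2) | Best $\kappa$ |
|---|---|---|---|
| 0.5 | 0.500 | 0.500 | 0 |
| 0.7 | 0.700 | 0.528 | 0.717 |
| 0.8 | 0.800 | 0.566 | 0.928 |
| 0.9 | 0.900 | 0.624 | 0.998 |

*Table 1: The infimum of $c$ such that $(c,c)$ is achievable. Smaller is better. Cross entropy has value $1$.*

The values of $\alpha$ selected by Jin et al. lie between $0.7$ and $0.9$. Throughout this range, changing the link improves the exponent while preserving the decay rate of the information.

## 4 Conclusions and future works

Under UIC, a resistant loss must be exponentially sensitive to outliers. Its decay exponent determines how this sensitivity is divided between the classes. The alpha losses already have the optimal exponents among fixed losses, and a Box–Cox link is optimal when the outlier radius is known.

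Our results concern linear scores at the population level. The lower bounds give failure along a sequence of priors, rather than at every small prior. We have not determined the best constant in Theorem 5(i), where the loss may depend on $R$ and have no index. Finite samples and several minority classes also remain open.

## Appendix A: Proof of Theorem 4

For affine $z$, let $\|z\|=\max_K|z|$. For $\alpha\in(0,1)$, put
$$\phi_+(z)=\frac{e^{-(1-\alpha)z}}{1-\alpha},\qquad\phi_-(z)=\frac{e^{\alpha z}}\alpha,\qquad F(z)=E_P\phi_+(z)+E_Q\phi_-(z).$$
Pointwise minimization shows that $\lambda$ is the unique minimizer of $F$.

**Lemma 9.** Let $\phi_+^i\ge0$ be nonincreasing and $\phi_-^i\ge0$ nondecreasing. Suppose they converge locally uniformly to $\phi_\pm$, and let $F_i$ be their risks. Then the sets $\{F_i\le F(\lambda)+1\}$ are uniformly bounded for large $i$. If $\limsup F_i(z_i)\le F(\lambda)$, then $z_i\to\lambda$.

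*Proof.* By equivalence of norms, $\int_K|z|\,dQ\ge3\gamma\|z\|$ for some $\gamma>0$. Hence $|z|\ge\gamma\|z\|$ on a subset of $K$ of $Q$-measure at least $2\gamma$. If $\gamma\|z\|\ge M$, it follows that
$$F_i(z)\ge\gamma\min\{e^{u_0}\phi_+^i(-M),\ \phi_-^i(M)\}.$$
For a large fixed $M$, this exceeds $F(\lambda)+1$ for all large $i$. By Fatou's lemma, any limit point $z$ of $(z_i)$ has $F(z)\le F(\lambda)$, so $z=\lambda$. ∎

**Alpha loss and TBL.** Put $r=1/\alpha-1$ and $\chi(p)=p(1-p^r)/r\le-p\log p\le1/e$. Then
$$\frac{d\ell_+}{dp}=-p^{-1/\alpha}e^{C(p-1)}(1-C\chi(p))\le0,\qquad \frac{\ell_-'(s)}{-\ell_+'(s)}=e^{s/\alpha+C(1-2p)}\frac{1-C\chi(1-p)}{1-C\chi(p)}.$$
The logarithmic derivative of this ratio tends to $1/\alpha$ as $s\to-\infty$. Minimizers of $e^v\ell_++\ell_-$ exist and tend to $-\infty$ with $v$. So Definition 1 holds, with $\psi(v)=\alpha(v-C)+o(1)$.

Substitute $s=\alpha(t-C+z)$ and divide (1) by $\alpha e^{\alpha(t-C)}$. The resulting integrands $\phi_\pm^t(z)$ converge locally uniformly to $\phi_\pm(z)$. For $t\le0$ they are bounded by $Me^{M|z|}$ for a constant $M$. Hence the clean risk at $\lambda$ tends to $F(\lambda)$ for both kinds of task.

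Let $c_+>1-\alpha$ and $c_->\alpha$, and suppose this pair is not achievable. Then for some $\delta$ there are $R_i\to\infty$ and admissible contaminations, each causing failure at arbitrarily negative $t$. Choose failing values $t_i\to-\infty$ such that $\phi_\pm^{t_i}\le2\phi_\pm$ on $[u_0-\Lambda R_i,u_1+\Lambda R_i]$.

The outliers contribute a nonnegative amount at every $z$. At $z=\lambda$ they contribute
$$O\left(e^{(1-\alpha-c_+)\Lambda R_i}+e^{(\alpha-c_-)\Lambda R_i}\right)\to0.$$
By Lemma 9 and lower semicontinuity, minimizers exist for large $i$ and all converge to $\lambda$. They are eventually $\delta$-accurate, a contradiction.

**Cross entropy.** Here $\psi(v)=v$. Substitute $s=t+z$, divide (1) by $e^t$ and drop a constant. The integrands become
$$-z+\log(1+e^{t+z})\qquad\text{and}\qquad e^{-t}\log(1+e^{t+z}).$$
On the ball $\|z-\lambda\|\le\delta$, the clean risk converges uniformly to $-E_Pz+E_Qe^z$, whose unique minimizer is $\lambda$.

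Minority outliers contribute $O(R\varepsilon_+)$ throughout the ball. Majority outliers contribute a nonnegative amount, which is $O(\varepsilon_-e^{\Lambda R})$ at the center. If $c_+>0$ and $c_->1$, then for large $R$ and sufficiently negative $t$ the center has smaller risk than every boundary point. By convexity, minimizers exist and all lie inside the ball.

**Squared hinge.** Here $\psi(v)=e^v/(1+e^v)$. Substitute $s=e^tz$, drop a constant and divide by $e^{2t}$. The integrands converge locally uniformly to $-2z$ and $\max(z,0)^2$. The limiting clean risk is uniquely minimized by the affine function equal to $e^\lambda$ on the two points of $K$. On a small ball around this function, the outliers contribute $O(\varepsilon_+R+\varepsilon_-R^2)$ for sufficiently negative $t$. The same convexity argument proves (iii).

**Resistance and indices.** For TBL, the expansions above give $A(v)\asymp e^{-(1-\alpha)v}$ and $H(v)\sim\mathrm{const}\cdot e^{\alpha v}$. On a bounded task, $I(t)\sim H(t)(1-E_Qe^{\alpha\lambda})$. The last factor is positive by Jensen's inequality, so the index is $\alpha$.

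Now take cross entropy, focal loss, poly loss with parameter above $-1$, or vector scaling loss, as functions of the logit. Differentiation gives constants $b,m>0$ such that, as $s\to-\infty$,
$$-\ell_+'(s)\to b,\qquad \log\frac{\ell_-'(s)}{-\ell_+'(s)}=ms+\mathrm{const}+o(1),$$
and the derivative of the logarithm tends to $m$. Hence Definition 1 holds, $A'(v)\to-b/m$, and $B'(v)=-e^vA'(v)$. These losses are resistant, and on bounded tasks $I(t)\sim(b/m)e^t\,\mathrm{KL}(P\|Q)$. Their index is $1$.

The negative assertions of Theorem 4 now follow from Theorems 5(iii) and 7.

Finally, suppose the pointwise Bayes risk is continuous at zero. Subtract a constant so that $\inf\ell_-=B(-\infty)=0$. Then $f^\pi(0)/\pi=e^{-t}H(t)$, which lies between $A(t)$ and $A(v)+e^{-t}B(v)$ for every sufficiently negative $v$. Letting $v\to-\infty$ proves the equivalence stated after Definition 2. ∎

## Appendix B: Proofs of Theorem 5 and Corollary 6

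All arguments of $\psi$ below are taken sufficiently negative. We may assume $\varepsilon_\pm>0$.

### The cost of one outlier

Optimality of $\psi(u)$ and $\psi(v)$ gives, for $u<v$,
$$e^u(A(u)-A(v))<B(v)-B(u)<e^v(A(u)-A(v)).\tag{4}$$
In particular, $A$ is strictly decreasing and $B$ is strictly increasing. Since $E_Qe^\lambda=1$,
$$I(t)=E_Q\left[e^{t+\lambda}A(t)+B(t)-H(t+\lambda)\right].$$
By (4), the integrand is positive when $\lambda\ne0$, and is at most
$$e^t\max(1,e^\lambda)\,|A(t)-A(t+\lambda)|.\tag{5}$$
On a bounded task, therefore,
$$0<I(t)\le2e^t\big(A(t+u_0)-A(t+u_1)\big)\le2e^\Lambda\big(B(t+u_1)-B(t+u_0)\big).\tag{6}$$
Since $B$ is monotone and bounded below, $I(t)\to0$.

Fix $\delta\le\Lambda/3$ and put $h=\Lambda-2\delta$, so that $h\ge\delta$ and $3h\ge\Lambda$. For sufficiently negative integers $n$, define
$$t_n=nh,\qquad I_n=I(t_n),\qquad y_n=\psi(t_n+u_0+\delta),\qquad a_n=y_{n+1}-y_n>0.$$
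A score that is $\delta$-accurate at $t_n$ satisfies
$$s(x_0)\le y_n,\qquad s(x_1)\ge y_{n+1}.\tag{7}$$
The points $\overline x=x_1+R(x_1-x_0)$ and $\underline x=x_0-R(x_1-x_0)$ belong to $K_R$. Since $s$ is affine, (7) implies
$$s(\overline x)\ge y_{n+1}+Ra_n,\qquad s(\underline x)\le y_n-Ra_n.$$

Suppose the loss withstands $(R,\varepsilon_+,\varepsilon_-)$. We use two contaminations separately: majority mass $\varepsilon_-$ at $\overline x$, and minority mass $\varepsilon_+$ at $\underline x$. In each case, compare a minimizer with the constant score $\psi(t_n)$. On clean data no score improves on this constant by more than $I_n$. Hence, for all sufficiently negative $n$,
$$\varepsilon_-\big[\ell_-(y_{n+1}+Ra_n)-B(t_n)\big]\le I_n,\qquad \varepsilon_+e^{t_n}\big[\ell_+(y_n-Ra_n)-A(t_n)\big]\le I_n.\tag{8}$$
The derivation of (8) applies to Gaussian tasks as well.

**Lemma 10.** There is $N$ such that the following hold whenever $n+3\le k\le N$.

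(a) If $\sum_{j=n+1}^{k+1}a_j\le Ra_n$, then $\varepsilon_-I_k\le2e^\Lambda I_n$.

(b) If $\sum_{j=n-1}^{k-1}a_j\le Ra_k$, then $\varepsilon_+e^{(k-n)h}I_n\le2I_k$.

*Proof.* In (a), we have $y_{n+1}+Ra_n\ge y_{k+2}\ge\psi(t_k+u_1)$ and $t_n\le t_k+u_0$. So the first bracket in (8) is at least $B(t_k+u_1)-B(t_k+u_0)$. Apply (6).

In (b), we have $y_k-Ra_k\le y_{n-1}\le\psi(t_n+u_0)$ and $t_k\ge t_n+u_1$. So the second bracket in (8), taken at index $k$, is at least $A(t_n+u_0)-A(t_n+u_1)$. Apply (6) again. ∎

Call $(n,k)$ an *$R$-pair* if $k-n\ge3$ and
$$\sum_{j=n-1}^{k+1}a_j\le R\min(a_n,a_k).$$
For an $R$-pair with $k\le N$, multiplying (a) and (b) gives
$$\varepsilon_+\varepsilon_-\le4e^\Lambda e^{-(k-n)h}.\tag{9}$$

### Finding a pair

For a finite nonempty integer interval $E$, let $E^+$ be $E$ with one index added at each end. Call $E$ *$T$-heavy* if $\sum_Ea_j\ge T\max_{E^+}a_j$.

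**Lemma 11.** If the loss is resistant and (8) holds, there are $R$-heavy intervals arbitrarily far to the left.

*Proof.* Fix a sufficiently negative $N$.

Suppose first that $\sum_{j\le N}a_j<\infty$. Then $y_{-\infty}=\lim_{n\to-\infty}y_n$ is finite, and resistance gives $\ell_+=\infty$ on $(-\infty,y_{-\infty}]$. The second inequality of (8) forces $Ra_n<\sum_{j<n}a_j$ for all $n\le N+1$. Apply this at an index maximizing $a_n$ over $n\le N+1$. It follows that $[N',N]$ is $R$-heavy for sufficiently negative $N'$.

Suppose now that the sum diverges. Since $I_n\to0$ and $B$ is strictly increasing, the first inequality of (8) forces $y_{n+1}+Ra_n<y_{N+1}$ for all $n$ below some $n_1$. That is, $Ra_n<\sum_{j=n+1}^Na_j$ for $n<n_1$. Choose $N'<n_1$ so negative that $\sum_{j=N'}^Na_j$ also exceeds $Ra_n$ for the finitely many $n\in[n_1,N+1]$. Then $[N',N]$ is $R$-heavy. ∎

**Lemma 12.** Let $(a_j)$ be any positive sequence.

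(a) For $T\ge10$, every $T$-heavy interval contains a $4(T+3)$-pair with $k-n\ge T/2-2$.

(b) Fix $\theta\in(0,1)$. For every sufficiently large integer $L$, there is an integer $R^*\ge L$ such that every $R^*$-heavy interval contains an $R$-pair with
$$D:=k-n\ge L,\qquad R=\min\{\lceil D/\theta^2\rceil,R^*\}.$$

*Proof.* (a) Pass to a $T$-heavy subinterval $E$ that is minimal under inclusion, and normalize so that $\max_{E^+}a_j=1$. Removing one endpoint of $E$ leaves a sum below $T$. Hence
$$\sum_{E^+}a_j<T+3.\tag{10}$$

Let $G\subseteq E$ be an interval on which $a_j<1/4$. Removing both endpoints of $G$ leaves either the empty set or a proper subinterval $G'$ of $E$ with $(G')^+=G$. By minimality, $\sum_Ga_j\le(T+2)/4$.

In particular, some index of $E$ has $a_j\ge1/4$. Let $n$ and $k$ be the first and last such indices. Applying the last bound to the two outer parts of $E$ gives
$$k-n+1\ge\sum_{j=n}^ka_j\ge T-\frac{T+2}2=\frac T2-1.$$
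Together with (10), this proves (a).

(b) Choose $m$ with $\theta^m\le1/4$. Let $L\ge3$ satisfy $5/L\le\theta^m(\theta^{-2}-\theta^{-1})$, and put
$$T=2L^{m+1}+4,\qquad R^*=\lceil(T+3)\theta^{-m}\rceil.$$
An $R^*$-heavy interval is $T$-heavy, so we may choose $E$ and normalize as in (a).

Let $D_i$ be the diameter of $\{j\in E:a_j\ge\theta^i\}$, or zero if this set is empty. The proof of (a) gives $D_m\ge L^{m+1}$. Take the least $i\ge0$ with $D_i\ge L^{i+1}$. Let $n<k$ be the extreme points of the corresponding set, and put $D=D_i$.

At most $D/L+1$ indices of $E$ have $a_j\ge\theta^{i-1}$. Indeed, there are none if $i=0$, and otherwise $D_{i-1}<L^i\le D/L$. Therefore
$$\sum_{j=n-1}^{k+1}a_j\le D\theta^{i-1}+\frac DL+4\le D\left(\theta^{i-1}+\frac5L\right)\le D\theta^{i-2}\le\frac D{\theta^2}\min(a_n,a_k).$$
By (10), the same sum is at most $R^*\min(a_n,a_k)$. ∎

### Completion of the proofs

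**Theorem 5(i).** Apply Lemma 11, and then Lemma 12(a) with $T=R/4-3\ge10$. This gives an $R$-pair, arbitrarily far to the left, with $k-n\ge R/8-7/2$. Now use (9) and $h\le\Lambda$.

**Theorem 5(ii).** Fix $\delta$ and $\theta$. Take $L$ large enough for Lemma 12(b), and so large that the loss withstands $(R,e^{-c_+\Lambda R},e^{-c_-\Lambda R})$ for every $R\ge L$. Choose one $N$ for which Lemma 10 holds at all the finitely many integer radii in $[L,R^*]$.

Apply Lemma 11 at radius $R^*$, and then Lemma 12(b). We obtain an $R$-pair to the left of $N$, with $R\in[L,R^*]$, $D\ge L$ and $R\le D/\theta^2+1$. By (9),
$$(c_++c_-)\Lambda\left(D/\theta^2+1\right)\ge Dh-\Lambda-\log4.$$
Dividing by $D$ and letting $L\to\infty$, and then $\theta\to1$, gives
$$c_++c_-\ge1-2\delta/\Lambda.\tag{11}$$
Finally, let $\delta\to0$.

**Theorem 5(iii).** Given $\eta>0$, choose $N$ in the preceding argument so that also $|\log(I_{j+1}/I_j)-\alpha h|\le\eta$ for $j\le N$. The two parts of Lemma 10 then give
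$$c_-\Lambda R\ge(\alpha h-\eta)D-\Lambda-\log2,\qquad c_+\Lambda R\ge((1-\alpha)h-\eta)D-\log2.$$
Take the same limits, and let $\eta\to0$. ∎

**Corollary 6.** Let $x_2$ and $x_3$ be the points where $\lambda$ equals $u_0+\delta$ and $u_1-\delta$. The values of an affine score at the four points are free parameters. The outliers $\overline x$ and $\underline x$ lie on the line through $x_0$ and $x_1$, so their scores do not involve $s(x_2)$ or $s(x_3)$. Under either test contamination, every minimizer at $t_n$ therefore has $s(x_2)=y_n$ and $s(x_3)=y_{n+1}$.

With ties counted as one half, AUC is optimal exactly when $s$ orders the four points strictly as $\lambda$ does. There are finitely many other orderings, so each loses at least some $\Delta>0$. In particular, a minimizer that loses less than $\Delta$ satisfies (7).

The derivation of (8) needs only one minimizer satisfying (7) for each test contamination. If the corollary failed, (8) would thus hold for every large $R$ and all sufficiently negative $n$. This implies (11), contrary to the hypothesis. ∎

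## Appendix C: Proof of Theorem 7

Put $\gamma=1-\alpha$. We have $0\le\gamma\le1$, because $A(v)\to\infty$ while $e^vA(v)\le H(v)$ stays bounded. Fix $\delta\le\Lambda/3$ and keep the notation $h,t_n,I_n,y_n,a_n$. Below, $M$ denotes constants depending only on the task and $\delta$.

**The link is asymptotically affine.** For each small $\delta'>0$ and all sufficiently negative $t$, achievability provides a $\delta'$-accurate score. On the segment $[x_0,x_1]\subset K$, write this score as an affine function $S$ of $u=\lambda(x)$. Then
$$S(u-\delta')\le\psi(t+u)\le S(u+\delta')\qquad(u_0+\delta'\le u\le u_1-\delta').$$
Thus the increments of $\psi$ over two adjacent intervals of length $h/2$ eventually have ratio between $(h-4\delta')/(h+4\delta')$ and its reciprocal. Since $\delta'$ is arbitrary, $a_{n+1}/a_n\to1$.

**Two inequalities.** Fix a sufficiently negative $N$. Put $m_j=\ell_+(y_j)-\ell_+(y_{j+1})$ for $j<N$, and $m_N=\ell_+(y_N)$. Fix a large integer $R$, and let $D=R-1$ and $\varepsilon_\pm=e^{-c_\pm\Lambda R}$.

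For sufficiently negative $n$, we have $y_{n+1}+Ra_n\ge y_{n+D+1}$ and $y_n-Ra_n\le y_{n-D}$. So (4) and (8) give
$$\varepsilon_-e^{Dh-\Lambda}m_{n+D}\le e^{-t_n}I_n,\qquad\varepsilon_+m_{n-D}\le e^{-t_n}I_n.\tag{12}$$

For sufficiently negative $t$, the bound (5) remains valid if we set $A(v)=0$ for $v>t_N+u_0+\delta$, because there $H(v)\ge H(t)\ge B(t)$. The increment $m_j$ contributes to $|A(t_n)-A(t_n+\lambda)|$ only if $|\lambda|\ge|j-n|h-\Lambda$. Since $\lambda$ is Gaussian under $Q$,
$$e^{-t_n}I_n\le M\sum_{j\le N}m_je^{-3h|j-n|}.\tag{13}$$

**Choice of the prior.** We use the classical device of Pólya peaks [Edrei, 1965], and include the argument. Put $b_j=\log m_j+\gamma hj$. The definition of $\gamma$ and the divergence of $\sum_jm_j$ give $\limsup_{j\to-\infty}b_j/|j|=0$.

Fix $\eta\in(0,h)$. Let $i\to-\infty$ along a sequence with $b_i=o(|i|)$, and let $k=k(i)$ maximize $b_j-\eta|j-i|$ over $j\le N$. Comparison with $j=i$ shows that $k\to-\infty$. The triangle inequality gives $b_j\le b_k+\eta|j-k|$ for all $j\le N$, that is,
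$$m_j\le m_ke^{-\gamma h(j-k)+\eta|j-k|}.$$
Substituting in (13), we obtain
$$e^{-t_n}I_n\le Mm_ke^{-\gamma h(n-k)+\eta|n-k|}.$$

Apply the first inequality of (12) at $n=k-D$, and the second at $n=k+D$. The factor $m_k$ cancels, leaving
$$\varepsilon_-\le Me^{-(\alpha h-\eta)D},\qquad\varepsilon_+\le Me^{-(\gamma h-\eta)D}.$$
Let $R\to\infty$, then $\eta\to0$, and then $\delta\to0$. ∎

## Appendix D: Proof of Theorem 8

**Necessity.** The function $g$ decreases continuously from $\infty$ to $\log2$ on $(-1,1)$. Suppose (3) fails for every $\kappa$. Then there is a $\kappa$ for which both inequalities are strictly reversed. If $c_-/\alpha\le\log2$, take $\kappa$ close to $1$. Otherwise take $\kappa$ slightly below the solution of $g(\kappa)=c_-/\alpha$.

Choose $p\in(0,g(\kappa))$, $q\in(0,g(-\kappa))$ and a small $\delta$ such that
$$c_-\Lambda<\alpha ph,\qquad c_+\Lambda<(1-\alpha)qh.$$
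Fix a large $R$, and put $U=\lceil pR\rceil$ and $W=\lceil qR\rceil$. Use the notation of Appendix B for the loss $\ell^R$.

This loss has index $\alpha$. So for all sufficiently negative $n$, the conclusion of Lemma 10(a) fails for $(n,n+U)$, and that of Lemma 10(b) fails for $(n-W,n)$. Their hypotheses must then fail too. In terms of $b_n=a_ne^{-\kappa n/R}$, this says
$$b_n<\frac1R\sum_{j=1}^{U+1}e^{\kappa j/R}b_{n+j},\qquad b_n<\frac1R\sum_{j=1}^{W+1}e^{-\kappa j/R}b_{n-j}.\tag{14}$$

As $R\to\infty$, the total weights in these sums tend to $\int_0^pe^{\kappa r}dr$ and $\int_0^qe^{-\kappa r}dr$. Both limits are below $1$, since $\int_0^{g(\kappa)}e^{\kappa r}dr=1$. So both total weights are below $1$ for large $R$.

Take a block of $U+W+3$ consecutive indices far to the left, and let $n$ maximize $b_n$ on it. The block contains either the $U+1$ indices after $n$ or the $W+1$ indices before $n$. Either case contradicts (14).

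**Sufficiency.** Let $V(s)=\xi^{-1}\log(1+\xi s)$, extended monotonically with infinite values, and let $V(s)=s$ if $\xi=0$. The loss (2) is $\phi_\pm\circ V$. Hence $A=\phi_+$ and $H(v)=e^{\alpha v}/(\alpha(1-\alpha))$, so the loss is resistant with index $\alpha$.

The substitution $s=\psi(t)+e^{\xi t}z$ gives $V(s)=t+V(z)$. After division by $e^{\alpha t}$, the objective (1) is therefore independent of $t$. Its integrands $\phi_\pm(V(z))$ converge locally uniformly to $\phi_\pm(z)$ as $R\to\infty$. Since the task is bounded, the clean risk at $\lambda$ tends to $F(\lambda)$. Moreover,
$$V(u_1+\Lambda R)=g(\kappa)\Lambda R+O(1),\qquad V(u_0-\Lambda R)=-g(-\kappa)\Lambda R+O(1).$$
Thus the outliers contribute at most
$$O\left(e^{(\alpha g(\kappa)-c_-)\Lambda R}+e^{((1-\alpha)g(-\kappa)-c_+)\Lambda R}\right)$$
at $z=\lambda$. This tends to zero when both inequalities in (3) are strict.

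By Lemma 9 and lower semicontinuity, minimizers exist for large $R$ and converge to $\lambda$, uniformly over admissible contaminations. Hence $|V(z)-\lambda|\le\delta$ on $K$ for all large $R$, which is $\delta$-accuracy. ∎
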